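# Sharp Limits for Explicit Approximations of the Kuhn–Tucker Coefficient in Penalized Generalized Empirical Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we determine how accurately the Kuhn–Tucker coefficient of ridge-penalized generalized empirical likelihood (GEL) can be computed from empirical moments. The constraints may have any dimension. They are centered, with covariance at most $I$ and squared norm at most $D$, where $1\le D=O(n)$. The divergences covered include Kullback, Hellinger and relative entropy. For a penalty $\rho$, put $h=D/(n\rho)$ and assume $h\log n\to0$. When $\rho$ is bounded, the explicit formula of Issouani, Bertail, Dumont and Zetlaoui has worst-case error of exact order $h/\sqrt\rho$, and no function of the first two empirical moments does better. Higher moments improve this order if and only if $nh^3\to0$. In that case three moments suffice, and otherwise no fixed number does. When $D\asymp n$, the optimal error from two moments falls from $\rho^{-2}$ to $\rho^{-3}$ within a logarithmic window around $\rho=n^{1/4}$. As a consequence, the previously stated remainder $o_{\mathbb P}(\rho/\sqrt n)$ holds uniformly if and only if $\rho\gg n^{-1/5}$ when $D\asymp1$, and if and only if $\rho\gg n^{1/6}$ when $D\asymp n$.

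## 1 Introduction

### 1.1 Some references on expansions of the Kuhn–Tucker coefficient

The asymptotic theory of empirical likelihood rests on a linear approximation of its Kuhn–Tucker coefficient (Owen (2001) [16]). Newey and Smith (2004) [15] computed the next terms for GEL in fixed dimension. A growing number of constraints, smaller than the sample size, was studied by Hjort, McKeague and Van Keilegom (2009) [10], Chen, Peng and Qin (2009) [7] and Chang, Chen and Chen (2015) [5]. A quadratic penalty on the dual program allows arbitrarily many constraints. Kremer et al. (2022) [13] use such a penalty for a continuum of them.

The linear approximation is one Newton step from the origin. The closest dimension-free bound that we know for this step is due to Bach (2010) [3], for a class of losses containing the dual of relative entropy. In the notation of the abstract, it gives an error $O_{\mathbb P}(h\sqrt D/\rho)$ when $nh^2\to0$.

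Huggins, Adams and Broderick (2017) [11] approximate generalized linear models from higher empirical moments, and prove upper bounds when the scores stay in a given interval. In the other direction, Dagan and Feldman (2020) [8] use moment matching to prove lower bounds for non-interactive convex optimization. Neither work treats correctly specified moment constraints, where the population coefficient is zero and an expansion at the origin appears most justified.

### 1.2 Explicit formulas

Issouani, Bertail, Dumont and Zetlaoui (2025) [12] build POS-taggers that require no iterative optimization. They replace the penalized coefficient $\lambda_n^*$ by

$$\hat\lambda_n=-(S_n^2+\rho_nI)^{-1}\bar g_n,$$

where $\bar g_n$ and $S_n^2$ are the first two empirical moments of the constraints. For a positive definite covariance matrix with bounded largest eigenvalue, their Theorem 2.2 states that

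$$\lambda_n^*=\hat\lambda_n+o_{\mathbb P}(n^{-1/2}\rho_n).\tag{1}$$

We ask how small the remainder can be made, by this formula or by any other function of finitely many empirical moments.

For bounded penalties, our upper bound removes the factor $\sqrt{D/\rho}$ from the bound obtained from [3], and weakens $nh^2\to0$ to $h\log n\to0$. It needs neither symmetry nor an equivalence between moments of the marginals. Our lower bounds apply to all measurable functions of the moments, and we know of no earlier bound of this kind for GEL. Together they show that $\hat\lambda_n$ is rate optimal over a wide range of penalties, although (1) requires an additional condition.

Section 2 states the results and Section 3 applies them to POS-Tagging. The proofs are in the Appendix.

## 2 Penalized generalized empirical likelihood and explicit formulas

### 2.1 A brief overview of the framework

Let $V_i=g(Z_i,\theta)\in\mathbb R^d$, $i\le n$, be i.i.d. and evaluated at the true parameter. Write $\bar g_n=\mathbb P_nV$, $S_n^2=\mathbb P_nVV^\top$ and $\Phi(u)=u+\varphi(u)$. For a deterministic $\rho=\rho_n>0$, the coefficient $\lambda_n^*$ is the unique minimizer of

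$$L(\lambda)=\mathbb P_n\Phi(\lambda^\top V)+\frac\rho2\|\lambda\|^2 .$$

We use the following assumptions.

**B1** $\varphi:\mathbb R\to[0,\infty]$ is convex, lower semicontinuous and infinitely differentiable near $0$, with $\varphi(0)=\varphi'(0)=0$ and $\varphi''(0)=1$.

**B2** The law of $V$ belongs to the class $\mathcal P(D)$ of laws, in any dimension, such that $\mathbb EV=0$, $\Sigma_d=\mathbb EVV^\top\preceq I$ and $\|V\|^2\le D$. Here $1\le D=D_n=O(n)$.

**B3** $\kappa=\varphi^{(3)}(0)\ne0$, and $\varphi^{(j)}(0)\neq0$ for infinitely many $j$.

**B4** $\varphi$ is finite on $(-\infty,0]$ and differentiable in the interior of its domain, where $\Phi'(u)\ge e^u$.

The Cressie–Read family has $\Phi'(u)=(1+(\alpha-1)u)^{1/(\alpha-1)}$. It satisfies **B1**, **B3** and **B4** for every $\alpha\le1$. This includes Kullback, Hellinger and relative entropy.

The rates are expressed through

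$$h=\frac D{n\rho},\qquad \varepsilon_n=\frac h{\sqrt{\rho(1+\rho)}},\qquad \zeta_n=\sqrt D\,\varepsilon_n=\Big(\frac{nh^3}{1+\rho}\Big)^{1/2}.$$

An *explicit formula of order $r$* is any measurable function $T$ of the tensors $\mathbb P_nV^{\otimes j}$, $j\le r$. It may depend on $n,d,D,\rho$ and $\varphi$. Thus $\hat\lambda_n$ has order two, and the classical correction

$$\hat\lambda_n^{(3)}=\hat\lambda_n-\frac\kappa2(S_n^2+\rho I)^{-1}\,\mathbb P_n\big[V(\hat\lambda_n^\top V)^2\big]$$

has order three. We call $b_n$ a *lower rate at order $r$* if there is $c>0$ such that, for all large $n$,

$$\inf_{T\text{ of order }r}\ \sup_{\mathbb P\in\mathcal P(D)}\mathbb P\big(\|T-\lambda_n^*\|\ge c\,b_n\big)\ge c .$$

All upper bounds below are uniform over $\mathcal P(D)$, and all statements also hold along subsequences.

### 2.2 The remainder of the explicit coefficient

**Theorem 2.1.** *Assume **B1**, **B2** and $h\log n\to0$. Then*

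$$\|\lambda_n^*-\hat\lambda_n\|=O_{\mathbb P}(\varepsilon_n).$$

*Suppose in addition that either $\rho=O(1)$ and $\zeta_n\to0$, or $\zeta_n\log n\to0$. Then*

$$\|\lambda_n^*-\hat\lambda_n\|=O_{\mathbb P}\Big(\frac{\varepsilon_n}{1+\rho}\Big),\qquad \|\lambda_n^*-\hat\lambda_n^{(3)}\|=o_{\mathbb P}\Big(\frac{\varepsilon_n}{1+\rho}\Big).$$

The first bound does not come from a Taylor expansion at $\hat\lambda_n$, because the scores $\hat\lambda_n^\top V_i$ need not be uniformly small. We compare both coefficients with a leave-one-out vector whose scores are uniformly small.

### 2.3 Lower bounds for all explicit formulas

The first lower bound holds for every sequence of penalties.

**Theorem 2.2.** *Under **B1**–**B3**, the sequence*

$$\frac{\min(h,1)}{\sqrt\rho\,(1+\rho)^{3/2}}$$

*is a lower rate at order two. It equals $\varepsilon_n/(1+\rho)$ when $h\le1$.*

One might expect each further moment to gain a power of $h$. The next result shows that, beyond a threshold, there is no gain at all.

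**Theorem 2.3.** *Assume **B1**, **B2**, $h\to0$, and one of the following conditions:*

*(i) **B3** holds, $\rho=O(1)$ and $\liminf\zeta_n>0$;*

*(ii) **B4** holds and $\zeta_n/\log n\to\infty$.*

*Then $\varepsilon_n$ is a lower rate at every fixed order $r\ge2$.*

In the examples, half of the observations have leverage of order $h$, and this leverage is correlated with one coordinate. That coordinate of $\lambda_n^*$ is pushed away from zero by an amount of order $\varepsilon_n$. Rare large observations in the same direction then have scores of order one or more. Their effect on $\lambda_n^*$ is not determined by finitely many moments.

For bounded penalties, the three theorems combine as follows.

**Corollary 2.1.** *Assume **B1**–**B3**, $\rho=O(1)$ and $h\log n\to0$. The optimal worst-case error at order two is of order $h/\sqrt\rho$, and $\hat\lambda_n$ attains it. A formula of some fixed order has error $o_{\mathbb P}(h/\sqrt\rho)$ uniformly if and only if $nh^3\to0$.*

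We can also say exactly when (1) is true, both for bounded constraints and for constraints of squared norm proportional to $n$.

**Corollary 2.2.** *Assume **B1**–**B4**. If $D\asymp1$, then (1) holds uniformly if and only if $n^{1/5}\rho\to\infty$. If $D\asymp n$, it holds uniformly if and only if $n^{-1/6}\rho\to\infty$. In both cases, when the condition fails, no formula of order two has the remainder in (1).*

The laws in our lower bounds can be taken with $d>n$ and $0\prec\Sigma_d\preceq I$. They therefore satisfy the assumptions under which (1) is stated in [12].

We do not treat $D\gg n$. For unbounded penalties, we also leave open the exact order when $1/\log n\lesssim\zeta_n\lesssim\log n$.

## 3 Application to POS-Tagging

In POS-Tagging, $g=f-\theta$, where $f$ is a binary vector with at most $k$ nonzero entries and $\theta=\mathbb Ef$. Then $g/\sqrt{2k}$ has its law in $\mathcal P(1)$, and this rescaling divides the penalty by $2k$. For fixed $k$ and $(\log n)/n\ll\rho=O(1)$, Theorem 2.1 gives

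$$\|\lambda_n^*-\hat\lambda_n\|=O_{\mathbb P}(n^{-1}\rho^{-3/2}),$$

whatever the size of the dictionary and the word frequencies.

The laws used for Theorems 2.2 and 2.3 are bounded but not binary. For the formula $\hat\lambda_n$ itself, the rate is already attained by a context of one word.

**Proposition 3.1.** *Assume **B1** and **B3**. Let $f=e_J$, where $J$ is uniform on $m$ (word, tag) pairs, and let $\rho=1/m$. If $m\to\infty$ and $m=o(n^{2/3})$, then*

$$n\rho^{3/2}\,\|\lambda_n^*-\hat\lambda_n\|\xrightarrow{\ \mathbb P\ }\frac{\sqrt2\,|\kappa|}{16}.$$

The Ledoit–Wolf penalty of [12, Section 4.2] is $\hat\beta_n^2\hat\sigma_n^2/(\hat\delta_n^2-\hat\beta_n^2)$. The definitions given there imply

$$\hat\beta_n^2\le \frac{9k^2}{nd},\qquad \hat\sigma_n^2\le\frac{2k}d,\qquad \hat\delta_n^2\ge\frac{(\|S_n^2\|_{\rm op}-\hat\sigma_n^2)^2}d .$$

If $d\to\infty$ and $\|S_n^2\|_{\rm op}$ stays away from zero, this penalty is $O(1/(nd))$. It lies below the range of Theorem 2.1. For a deterministic penalty of that size, the lower rate of Theorem 2.2 over $\mathcal P(1)$ is of order $\rho^{-1/2}$.

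## Appendix

## Appendix 1: Table of rates

Table 1 specializes Theorems 2.1–2.3 under **B1**–**B4**. In each row, $\hat\lambda_n$ attains the optimal error at order two.

| $D$ | Penalty | Optimal error at order two | Effect of higher moments |
|---|---|---|---|
| $\asymp1$ | $(\log n)/n\ll\rho\lesssim n^{-2/3}$ | $n^{-1}\rho^{-3/2}$ | no fixed order improves it |
| $\asymp1$ | $n^{-2/3}\ll\rho\lesssim1$ | $n^{-1}\rho^{-3/2}$ | order three improves it |
| $\asymp1$ | $\rho\gtrsim1$ | $n^{-1}\rho^{-3}$ | order three improves it |
| $\asymp n$ | $\log n\ll\rho\ll n^{1/4}/\sqrt{\log n}$ | $\rho^{-2}$ | no fixed order improves it |
| $\asymp n$ | $\rho\gg n^{1/4}\sqrt{\log n}$ | $\rho^{-3}$ | order three improves it |

Table 1: Worst-case errors over $\mathcal P(D)$.

## Appendix 2: Proofs

Write $S=S_n^2$, $A=(S+\rho I)^{-1}$ and $\psi(u)=\varphi'(u)-u$. Near zero, $\psi(u)=\kappa u^2/2+O(|u|^3)$. The constants $c,C$ may depend on $\varphi$, on $r$ and on the constants implicit in the assumptions.

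### Three lemmas

The first lemma uses the Gaussian smoothing argument of PAC-Bayesian margin bounds (McAllester (2003) [14]).

**Lemma 1.** *Under **B2**,*

$$M:=\sup_{\|v\|\le1}\big(\mathbb P_n|v^\top V|^{4/3}\big)^{3/4}=O_{\mathbb P}(1),\qquad M_3:=\sup_{\|v\|\le1}\mathbb P_n|v^\top V|^3=O_{\mathbb P}(\sqrt D\log n).$$

*Proof.* Fix $t\ge2$. Let $p(y)=\mathbb P(|y^\top V|>t)$, and let $p_n(y)$ be its empirical version. Then $\mathbb E\exp(np_n(y)-2np(y))\le1$ for every $y$.

Let $\pi_v=\mathcal N(v,s^2I)$ with $s^2=t^2/(16D\log t)$. The Donsker–Varadhan inequality gives, simultaneously for $\|v\|\le1$,

$$n\,\pi_vp_n\le2n\,\pi_vp+\frac1{2s^2}+\log\pi_0e^{np_n-2np}.$$

The last term has nonpositive expectation. The symmetry of Gaussian noise gives $\pi_vp_n\ge p_n(v)/2$. Moreover,

$$\pi_vp\le4t^{-2}+2e^{-t^2/(8s^2D)}=6t^{-2}.$$

Since $D=O(n)$, we obtain $\mathbb E\sup_vp_n(v)\le Ct^{-2}\log t$. Integrating against $t^{1/3}dt$ and $t^2dt$ over $2\le t\le\sqrt D$ proves both claims. ∎

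Next, let $A_{-j}$ be the matrix $A$ with observation $j$ deleted, keeping the normalization $1/n$. Put

$$H_{jl}=\frac{V_j^\top AV_l}n,\qquad \omega_j=\frac1{1-H_{jj}}=1+\frac{V_j^\top A_{-j}V_j}n\in[1,1+h],$$

$$\lambda^\circ=-\frac1n\sum_jA_{-j}V_j=-A\,\mathbb P_n[\omega V],\qquad u_j=V_j^\top\lambda^\circ .$$

The identities follow from the Sherman–Morrison formula. This correction is the one used for jackknife instrumental variables (Angrist, Imbens and Krueger (1999) [1]). See El Karoui et al. (2013) [9] for leave-one-out analysis in high dimension. The moment argument below is in the style of Chatterjee (2007) [6].

**Lemma 2.** *Under **B2** and $h\log n\to0$, we have $\max_j|u_j|\to0$ in probability and $\mathbb Eu_j^8\le C(h/(1+\rho))^4$.*

*Proof.* Assume $h\le1$. We define all quantities for an arbitrary subsample as well, always with normalization $1/n$. Put $U=\max_j|u_j|$. For $\|v\|^2\le D$, set

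$$b_j=\frac{v^\top AV_j}n,\qquad Y_j=b_j\omega_j=\frac{v^\top A_{-j}V_j}n,\qquad X=\sum_jY_j=-v^\top\lambda^\circ.$$

Let $X_j$ be the value of $X$ after deleting observation $j$. Since $0\preceq H\preceq I$ and $A\preceq I/\rho$,

$$|b_j|\le h,\quad |H_{jl}|\le h,\quad \sum_lH_{jl}^2\le h,\quad \|b\|^2=\frac{v^\top ASAv}n\le\min\Big(h,\frac{v^\top Sv}{n\rho^2}\Big).\tag{2}$$

Deleting $j$ replaces $b_l$ by $b_l+Y_jH_{jl}$, and $H_{ll}$ by $H_{ll}+\omega_jH_{jl}^2$. It thus replaces $\omega_l$ by a number $\omega_l^{(j)}$ with $0\le\omega_l^{(j)}-\omega_l\le8H_{jl}^2$. Using $u_j=-\sum_lH_{jl}\omega_l$, we find

$$X_j-X=-Y_j(\omega_j+u_j)+\sum_{l\ne j}(b_l+Y_jH_{jl})(\omega_l^{(j)}-\omega_l).$$

Hence $|X_j-X|\le C(1+U)|b_j|+8\sum_lH_{jl}^2|b_l|$. The symmetric matrix $(H_{jl}^2)$ has row sums, and therefore operator norm, at most $h$. This gives the deterministic bounds

$$\max_j|X_j-X|\le Ch(1+U),\qquad\sum_j|Y_j||X_j-X|\le C\|b\|^2(1+U).\tag{3}$$

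For deterministic $v$, the variable $Y_j$ has mean zero given the other observations, and $X_j$ depends only on those observations. So, for even $p$,

$$\mathbb EX^p=\sum_j\mathbb E\,Y_j(X^{p-1}-X_j^{p-1})\le Cp\,\mathbb E\Big[\|b\|^2(1+U)\big(|X|+Ch(1+U)\big)^{p-2}\Big].$$

Let $Q_p<\infty$ be the maximum of $\|1+U\|_{L^p}$ over all subsamples. Either $\|X\|_{L^p}\le CphQ_p$, or $(\|X\|_{L^p}+ChQ_p)^{p-2}\le e\|X\|_{L^p}^{p-2}$. Hölder's inequality therefore yields

$$\|X\|_{L^p}\le C\sqrt p\,\big\|\,\|b\|^2(1+U)\big\|_{L^{p/2}}^{1/2}+CphQ_p.\tag{4}$$

To bound $u_j$, use the first inequality of (3) with $v=V_j$. Then apply (4), conditionally on $V_j$, to the subsample without $j$. With $\|b\|^2\le h$, this gives

$$\|u_j\|_{L^p}\le C(\sqrt{ph}+ph)Q_p$$

in every subsample. Take an even $p\in[\log n,\log n+2]$. Then $\|U\|_{L^p}\le e\max_j\|u_j\|_{L^p}=o(1)Q_p$. Thus $Q_p\le2$ for large $n$, and $U\to0$ in probability.

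Finally, $v^\top Sv$ is an average of independent variables in $[0,D^2]$ with mean at most $D$. Bernstein's inequality gives $\|v^\top Sv\|_{L^8}\le C(D+D^2/n)\le CD$. By (2), the $L^8$ norm of $\|b\|^2$ is at most $Ch/(1+\rho)$. Repeating the bound on $u_j$ with $p=8$ gives

$$\|u_j\|_{L^8}\le C\sqrt{h/(1+\rho)}+Ch.$$

The second term is absorbed in the first, because $h(1+\rho)=h+D/n=O(1)$. ∎

For the lower bounds, fix $r\ge2$ and a small $c_r>0$. Let $\nu_\pm$ give mass

$$\frac1{r+2}\pm c_r(-1)^{r+1-j}\binom{r+1}j$$

to the point $-1+2j/(r+1)$, for $0\le j\le r+1$. These laws are centered. Their moments agree up to order $r$ and differ at order $r+1$.

**Lemma 3.** *Let $Q_\pm$ be the law of $(\sum_{i\le k}\xi_i^j)_{1\le j\le r}$, where the $\xi_i$ are i.i.d. with law $\nu_\pm$. There is $\alpha_r>0$ such that $\sum_z\min(Q_+(z),Q_-(z))\ge\alpha_r$ for all large $k$. In particular, any test between these laws has average error at least $\alpha_r/2$.*

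*Proof.* Under both laws, $(\xi,\dots,\xi^r)$ has the same mean, the same finite rational support and a nonsingular covariance. The two sums thus lie in the same coset of the same minimal lattice.

The lattice local limit theorem (Bhattacharya and Rao (1976) [4, Section 22]) states that, uniformly on this coset, $k^{r/2}Q_\pm(z)$ differs by $o(1)$ from the lattice covolume times the limiting Gaussian density at the normalized point. Both probabilities are therefore at least $ck^{-r/2}$ within distance $\sqrt k$ of the common mean. This ball contains at least $ck^{r/2}$ points of the coset. ∎

### Proof of Theorem 2.1

**Comparison with $\lambda^\circ$.** Choose $\delta>0$ such that $\varphi$ is smooth and $\varphi''\ge1/2$ on $[-2\delta,2\delta]$. By convexity, for $|u|\le\delta$ and every $z$,

$$B(u,z):=\varphi(u+z)-\varphi(u)-\varphi'(u)z\ge\tfrac14\min(z^2,\delta|z|).$$

By Lemma 2, we may work on the event $\max_i|u_i|\le\delta$. There, $\nabla L(\lambda^\circ)=\mathbb P_n[wV]$ with $w_i=\psi(u_i)+1-\omega_i$. The same lemma gives $\mathbb P_nw^4=O_{\mathbb P}(h^4)$, and $\max_i|w_i|\le\delta/4$ with probability tending to one.

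Put $\Delta=\lambda_n^*-\lambda^\circ$ and $z_i=V_i^\top\Delta$. The inequality $L(\lambda_n^*)\le L(\lambda^\circ)$ reads

$$\mathbb P_n[wz]+\mathbb P_nB(u,z)+\frac\rho2\|\Delta\|^2\le0.\tag{5}$$

Since $w_iz_i+B(u_i,z_i)\ge-w_i^2$, we get $\rho\|\Delta\|^2\le2\mathbb P_nw^2$. Dropping $B$ in (5) and using Hölder's inequality also gives $\rho\|\Delta\|\le2M(\mathbb P_nw^4)^{1/4}$. Hence

$$\|\Delta\|=O_{\mathbb P}\big(h\min(\rho^{-1/2},\rho^{-1})\big)=O_{\mathbb P}(\varepsilon_n).$$

The same argument with $\varphi(u)=u^2/2$ bounds $\hat\lambda_n-\lambda^\circ$. This proves the first assertion.

**The refined expansion.** Put $\hat z_i=V_i^\top(\hat\lambda_n-\lambda^\circ)$. Under the additional assumption, $\max_i(|z_i|+|\hat z_i|)=O_{\mathbb P}(\zeta_n)\to0$. All scores of $\lambda_n^*$ are then near zero, and the first-order condition gives

$$\lambda_n^*-\hat\lambda_n=-A\,\mathbb P_n[V\psi(u+z)].\tag{6}$$

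By passing to subsequences, it suffices to treat two cases. In each, we choose a seminorm $\Gamma$ on $\mathbb R^n$, monotone in the absolute values of the coordinates, such that $\|A\,\mathbb P_n[Vy]\|\le\Gamma(y)$ and

$$\Gamma(u^2)=O_{\mathbb P}\Big(\frac{\varepsilon_n}{1+\rho}\Big),\qquad\Gamma(z^2)+\Gamma(\hat z^2)=o_{\mathbb P}\Big(\frac{\varepsilon_n}{1+\rho}\Big).\tag{7}$$

If $\rho=O(1)$, take $\Gamma(y)=(\mathbb P_ny^2/\rho)^{1/2}$. Lemma 2 bounds $\Gamma(u^2)$. Once $\max_i|z_i|\le\delta$, inequality (5) gives $\mathbb P_nz^2\le16\,\mathbb P_nw^2$. Thus $\Gamma(z^2)\le\max_i|z_i|\,\Gamma(z)=o_{\mathbb P}(h/\sqrt\rho)$.

If $\rho\ge1$ and $\zeta_n\log n\to0$, take $\Gamma(y)=\rho^{-1}\sup_{\|v\|\le1}\mathbb P_n[|v^\top V||y|]$. Lemmas 1 and 2 give

$$\Gamma(u^2)\le\frac{M(\mathbb P_nu^8)^{1/4}}\rho=O_{\mathbb P}\Big(\frac h{\rho^2}\Big),\qquad\Gamma(z^2)\le\frac{M_3\|\Delta\|^2}\rho=O_{\mathbb P}\Big(\frac{\varepsilon_n\zeta_n\log n}\rho\Big).$$

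In both cases, $\hat z$ is treated like $z$. This proves (7).

Since $|\psi(u+z)|\le C(u^2+z^2)$, the bound for $\hat\lambda_n$ follows from (6) and (7). For every fixed $\eta>0$, with probability tending to one, all coordinates satisfy

$$\big|\psi(u+z)-\tfrac\kappa2(u+\hat z)^2\big|\le\eta u^2+C_\eta(z^2+\hat z^2).$$

Applying $\Gamma$ and letting $\eta\to0$ gives the bound for $\hat\lambda_n^{(3)}$. ∎

### Proof of Theorem 2.2

**The laws.** For a small constant $c_0$, chosen below, put

$$D'=c_0\min(D,n,n\rho),\qquad h'=\frac{D'}{n\rho},\qquad m=\Big\lceil\frac{D'}{\rho\wedge1}\Big\rceil,\qquad N=\frac nm.$$

We have $c_0\le D'/(\rho\wedge1)\le c_0n$. Hence, for large $n$,

$$N\ge\frac1{2c_0},\qquad h'\le c_0,\qquad Nh'\le1,\qquad Nh'\asymp\frac1{1+\rho},\qquad h'\asymp\min(h,1).$$

Take $\nu_\pm$ with $r=2$. Their third moments are $\pm\mu$ for some $\mu>0$. Given $\sigma\in\{\pm1\}^m$, let $V=\sqrt{D'}\,\xi\,e_J$, where $J$ is uniform on $\{1,\dots,m\}$ and $\xi$ has law $\nu_{\sigma_J}$ given $J$. This law belongs to $\mathcal P(D)$. Following Assouad (1983) [2], we draw $\sigma$ uniformly.

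**One coordinate.** Fix $j$ and condition on the labels $J_i$. With probability at least $1/2$, the number $k$ of observations with label $j$ lies in $[N/2,2N]$. Assume this, and let $s_l$ be the sum of $\xi_i^l$ over these observations.

The program separates over coordinates. The number $x=\sqrt{D'}\lambda_{n,j}^*$ minimizes

$$xs_1+\sum_{J_i=j}\varphi(x\xi_i)+\frac{x^2}{2h'}.$$

Comparison with zero gives $|x|\le2h'|s_1|$. Put $\hat x=-s_1/(s_2+1/h')$, and note that $1/h'\le s_2+1/h'\le3/h'$.

By the central limit theorem and the law of large numbers, we can choose $\eta>0$, and then $c_0$, so that under either sign the event

$$E=\big\{\eta\sqrt k\le|s_1|\le\sqrt k/\eta,\quad\sigma_js_3\ge\mu k/2\big\}$$

has probability at least $1-\alpha_2/4$. On $E$ we have $|x|\le2\sqrt{2c_0}/\eta$, which can be made as small as we wish. The first-order condition then gives

$$x-\hat x=-\frac{\kappa x^2s_3/2+O(k|x|^3)}{s_2+1/h'}.$$

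It follows first that $|x|\ge|\hat x|/2\ge ch'\sqrt N$, and then that

$$-\sigma_j\operatorname{sign}(\kappa)\,(x-\hat x)\ge\ell:=c\,h'^3N^2.$$

Let $T$ have order two. On $E$, if $|\sqrt{D'}T_j-x|<\ell$, then the sign of $\sqrt{D'}T_j-\hat x$ determines $\sigma_j$. Given the other observations, this sign is a function of $(s_1,s_2)$. By Lemma 3, the resulting test errs with probability at least $\alpha_2/2$. Unconditionally, we obtain

$$\mathbb P\big(\sqrt{D'}\,|T_j-\lambda_{n,j}^*|\ge\ell\big)\ge\alpha_2/8.$$

**All coordinates.** With probability at least $\alpha_2/16$, this event therefore occurs for at least $\alpha_2m/16$ coordinates. In that case,

$$\|T-\lambda_n^*\|\ge c\sqrt{m/D'}\;h'(Nh')^2\ge\frac{c\,\min(h,1)}{\sqrt\rho\,(1+\rho)^{3/2}}.$$

Some fixed $\sigma$ achieves at least the same probability.

To obtain $d>n$ and $\Sigma_d\succ0$, embed these laws in dimension $d>\max(n,m)$. Mix each, with weight $n^{-2}$, with the uniform law on $\{\pm e_1,\dots,\pm e_d\}$. The law of the sample changes by at most $1/n$ in total variation. ∎

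### Proof of Theorem 2.3

**A common construction.** Put

$$a^2=\frac{\rho\wedge1}2,\qquad K=1+\frac\rho{a^2}\ge3,\qquad x_0=\frac h{4K}.$$

Then $x_0/a\asymp\varepsilon_n=\zeta_n/\sqrt D$. In both cases of the theorem, $nh^2=\zeta_n^2(1+\rho)/h\to\infty$.

Let $J$ be uniform on $\{1,\dots,n^3\}$ and let $\sigma$ be an independent uniform sign. Below we choose a height $R$, a probability $q\to0$ and a centered variable $\xi$. In dimension $n^3+1$, define

$$V=\begin{cases}a\,e_0+\sigma\sqrt{D/2}\,e_J&\text{with probability }(1-q)/2,\\-a\,e_0&\text{with probability }(1-q)/2,\\aR\,\xi\,e_0&\text{with probability }q.\end{cases}$$

We call observations of the third type *spikes*. The law is centered, and its covariance is diagonal and positive definite. For large $n$, it belongs to $\mathcal P(D)$ provided that

$$a^2R^2\xi^2\le D\quad\text{a.s.},\qquad qa^2R^2\,\mathbb E\xi^2\le1/2.\tag{8}$$

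The empirical moments up to order $r$ depend on the spikes only through the sums $\sum_i\xi_i^j$, $j\le r$.

Let $n_1,n_2$ count the first two types. With probability at least $1-1/n$, the observed indices $J$ are distinct. We can then minimize $L$ separately over each coordinate other than $\lambda_0$. In the variable $x=a\lambda_0$, this leaves the convex function

$$\Lambda(x)=F(x)+\frac1n\sum_{\text{spikes}}\Phi(Rx\xi_i),$$

where

$$F(x)=\frac{n_1}n\Phi_h(x)+\frac{n_2}n\Phi(-x)+\frac{K-1}2x^2,\qquad\Phi_h(x)=\min_z\Big\{\Phi(x+z)+\frac{z^2}h\Big\}.$$

For $|x|\le h$, comparison with $z=0$ shows that the minimizing $z$ is $O(h)$. It solves $z=-h\Phi'(x+z)/2$. Therefore

$$\Phi_h'(x)=\Phi'(x+z)=1+x-h/2+O(h^2).$$

Both $n_1/n$ and $n_2/n$ tend to $1/2$, and $(n_1-n_2)/n=O_{\mathbb P}(n^{-1/2})=o_{\mathbb P}(h)$. Consequently,

$$F'(x)=K(x-x_0)+o_{\mathbb P}(h)\qquad\text{uniformly for }|x|\le h.\tag{9}$$

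Let $x^*=a\lambda_{n,0}^*$ be the minimizer of $\Lambda$.

**Case (i).** A formula of order $r$ also has every higher order. So we may increase $r$ and assume $\varphi^{(r+1)}(0)\ne0$.

Let $\xi$ have law $\nu_+$ or $\nu_-$. Take $R=t/x_0$ and $q=R^{-2}$, for a small constant $t>0$. Since $aR\asymp t\sqrt D/\zeta_n$, condition (8) holds. Here $K$ is bounded, $Rh=O(1)$, and $q\asymp h^2$. Thus $q\to0$ and $nq\to\infty$.

By (9) and the law of large numbers, uniformly for $y\in[0,t]$,

$$R\Lambda'(y/R)=G_\pm(y)+o_{\mathbb P}(1),\qquad G_\pm(y)=K(y-t)+\int\xi\,\varphi'(y\xi)\,d\nu_\pm(\xi).$$

For small $t$, we have $K\le G_\pm'\le K+2$ on $[0,t]$. Also $G_\pm(t/2)\le-t/2$, while $G_\pm(t)$ is a positive constant. Hence $G_\pm$ has a unique root $y_\pm\in(t/2,t)$. By convexity, $Rx^*=y_\pm+o_{\mathbb P}(1)$ under the corresponding law.

The moments of $\nu_+$ and $\nu_-$ first differ at order $r+1$. So $G_+(y)-G_-(y)=c'y^r+O(y^{r+1})$ with $c'\ne0$. For small $t$, this implies $|y_+-y_-|\ge c>0$.

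Under the two laws, $\lambda_{n,0}^*$ is therefore within $o_{\mathbb P}(\varepsilon_n)$ of two deterministic values at distance at least $c\varepsilon_n$. On the other hand, condition on the types and on the observations that are not spikes. These have the same distribution under both laws, and the number of spikes tends to infinity in probability. By Lemma 3, every test based on moments up to order $r$ has average error at least $\alpha_r/2-o(1)$. Applying this to the test that selects the value nearest to $T_0$ proves case (i).

**Case (ii).** One law suffices. Let $\xi$ be uniform on $\{-r,\dots,r\}$, and take $q=1/n$ and $R=4(\log n)/x_0$. Since $aR\asymp\sqrt D(\log n)/\zeta_n=o(\sqrt D)$, condition (8) holds.

Consider two configurations of spikes. In $\mathcal E$, the value $1-j$ occurs $\binom{r+1}j$ times for each even $j\in\{0,\dots,r+1\}$. The configuration $\mathcal O$ is defined in the same way with odd $j$. Each contains $2^r$ spikes and has probability bounded away from zero. Their power sums agree up to order $r$, because a finite difference of order $r+1$ annihilates polynomials of degree at most $r$.

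The other observations have the same conditional law given $\mathcal E$ and given $\mathcal O$. Couple them to be equal. A formula of order $r$ then takes the same value on the two samples. Estimate (9) remains valid under this conditioning. With probability tending to one, we have the following two bounds.

- Under $\mathcal O$, all spikes are nonpositive. By **B4**, their contribution to $\Lambda$ is nonincreasing, and finite for $x\ge0$. Since $F'(x_0/2)<0$, we get $x^*\ge x_0/2$.

- Under $\mathcal E$, one spike equals $1$ and the others lie in $[-r,0]$. If $x^*>x_0/4$, then $\log n=Rx_0/4$ is interior to the domain of $\Phi$. Using $\Phi'(\log n)\ge n$ and $\Phi'\le1$ on $(-\infty,0]$, we find
$$\Lambda'(x_0/4)\ge-h+\frac Rn\,(n-r2^r)>0.$$
This contradicts convexity. Thus $x^*\le x_0/4$.

The two values of $\lambda_{n,0}^*$ differ by at least $x_0/(4a)\asymp\varepsilon_n$. The formula misses one of them by at least half this amount, which proves case (ii). ∎

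### Proofs of the corollaries

For bounded $\rho$, we have $\varepsilon_n\asymp h/\sqrt\rho$ and $\zeta_n^2\asymp nh^3$. Corollary 2.1 follows from Theorems 2.1 and 2.2, together with Theorem 2.3(i) along any subsequence on which $nh^3$ stays away from zero.

For Corollary 2.2, first let $D\asymp1$. If $\rho\gg n^{-1/5}$, Theorem 2.1 applies and $\varepsilon_n\le Cn^{-1}\rho^{-3/2}=o(\rho/\sqrt n)$. Otherwise $\rho=O(n^{-1/5})$ along a subsequence. There, the rate of Theorem 2.2 is at least $cn^{-7/10}\ge c'\rho/\sqrt n$.

Now let $D\asymp n$. If $\rho\gg n^{1/6}$, Theorem 2.1 applies and $\varepsilon_n\le C\rho^{-2}=o(\rho/\sqrt n)$. Otherwise, along a subsequence, either $\rho$ is bounded, or $\rho\to\infty$ with $\rho=O(n^{1/6})$. In the first case, the rate of Theorem 2.2 stays away from zero. In the second, $\zeta_n\ge cn^{1/6}$, and Theorem 2.3(ii) gives the lower rate $\rho^{-2}\ge c\rho/\sqrt n$. ∎

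### Proof of Proposition 3.1

Here $D=1$, $h=m/n$, $\varepsilon_n\sim h\sqrt m$ and $\zeta_n\to0$. By Theorem 2.1, it suffices to evaluate $\hat\lambda_n^{(3)}-\hat\lambda_n$.

Put $y_j=m\,\mathbb P_n(J=j)-1$. Bernstein's inequality gives $\max_j|y_j|\to0$ in probability. Let $\Pi$ be the orthogonal projection onto vectors whose coordinates sum to zero. On its range, $\lambda^\top V=\lambda_J$ and

$$(S+\rho I)\lambda=m^{-1}\Pi\big((2+y_j)\lambda_j\big)_j.$$

Hence $A=(m/2)(I+o_{\mathbb P}(1))$ on this range, and $\hat\lambda_{n,j}=(\beta-y_j)/(2+y_j)$ for a scalar $\beta$. The relations $\sum_j\hat\lambda_{n,j}=\sum_jy_j=0$ give $\beta=O(m^{-1}\sum_jy_j^2)=O_{\mathbb P}(h)$. Since $\sum_jy_j^4=O_{\mathbb P}(mh^2)$, it follows that

$$A\,\mathbb P_n\big[V(\hat\lambda_n^\top V)^2\big]=\frac1mA\,\Pi\big((1+y_j)\hat\lambda_{n,j}^2\big)_j=\frac18\Pi(y_j^2)_j+o_{\mathbb P}(h\sqrt m).$$

The pair $(y_1,y_2)/\sqrt h$ converges, with all moments, to two independent standard normal variables. Exchangeability and Chebyshev's inequality then give $\|\Pi(y_j^2)_j\|^2=(2+o_{\mathbb P}(1))mh^2$. Multiplying by $|\kappa|/2$ and using $h\sqrt m=n^{-1}\rho^{-3/2}$ completes the proof. ∎
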